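# Reflection with Few Probes: The Minimax Rate of Irreversible Verifier Gating

Claude

*Autonomous unpublished manuscript*

## Abstract

A reflecting agent proposes edits to its memory, and a gate decides which ones to commit. Chen et al. (2026) assume that a memory of risk $R$ receives an improving proposal with probability at least $c_1R^\beta$, and that such a proposal removes at least a $c_2$ fraction of the risk on average. With exact evaluation and $\beta\in(0,1]$, they obtain the rate $T^{-1/\beta}$ after $T$ rounds. We determine what remains of this rate when a candidate can be probed at most $K$ times, probes are noisy scores in $[0,1]$, and decisions cannot be undone. For $\beta\in(0,1]$ and $c_2<1$, the minimax risk over all randomised, history-dependent gates has order

$$
T^{-1/\beta}+\exp\left(-\sqrt{\ln^2\frac{K}{\ln(eK)}+\frac{2\lambda}{\beta}\ln T}\right),
\qquad \lambda=\ln\frac1{1-c_2},
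$$

with constants independent of $T$ and $K$. For fixed $K$, no gate has a polynomial worst-case rate, and no gate converges almost surely in every environment. One probe per round nevertheless suffices for convergence in mean, provided that the gate may make harmful commits. A single gate that knows only $K$ attains the minimax order at every horizon. For $\beta=0$, $c_1,c_2<1$ and fixed $K$, the geometric rate becomes polynomial, and we find its exponent.

## 1 Introduction

An agent with frozen weights can adapt by editing a textual memory. Some edits are harmful, so a gate tests each one before it is stored. Stochastic Reflective Memory Ascent (SRMA; Chen et al. 2026) gives this loop a convergence theory. Under two conditions on the proposer, the risk falls geometrically or polynomially. Both rates assume that the risk of a candidate can be read exactly.

A stochastic verifier supplies only samples of that risk. For this case Chen et al. give a confidence test that prevents harmful commits with high probability, and they experiment with one and five probes. They prove no rate for the test, and they remark without proof that exact convergence needs a growing number of probes. Three questions follow. How much of the rate can the best gate keep with $K$ probes? Does a fixed $K$ force an error floor? Is avoiding harmful commits the right design goal?

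We answer these questions in the worst case, under their two proposer conditions. As in SRMA, the agent keeps one memory and decides on each candidate once.

When improvements become rare at low risk ($\beta>0$), the answers turn on the resolution $\rho=\ln(eK)/K$. Above a constant multiple of $\rho$, a gate can tell substantial improvements from harms. Well below $\rho$, most candidates return identical probes, and further progress needs a streak of lucky commits. Each step of the streak is less likely than the one before, so the waiting time is quasi-polynomial in the target accuracy. The gate can still recognise a successful streak afterwards, by probing the stored memory over many rounds. We show that this strategy is optimal up to a constant factor in risk.

Our contributions are:

1. the minimax risk for $\beta>0$, up to constants, for every pair $(T,K)$ (Sec. 3.1);
2. a hard family for $\beta>0$ that gives the lower bound, rules out almost-sure convergence, and imposes a floor of order $\rho$ on gates that avoid harmful commits (Sec. 3.2);
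3. Commit–Audit–Hold (CAH), a gate that matches this lower bound without knowing $T$, $c_1$, $c_2$ or $\beta$ (Sec. 3.3);
4. the exact polynomial exponent for $\beta=0$, $c_1<1$ and fixed $K$ (Sec. 3.4).

## 2 Related Work

**Gated self-improvement.** The closest work is Chen et al. (2026). Their Theorem 5 and Proposition 3 give tight rates under exact evaluation, and their Proposition 4 gives a finite-probe safety guarantee. Our hard family borrows from their Theorem 4 the device of environments that share one text law. PACE (Shawn 2026) controls the false-commit probability of each candidate. Wu et al. (2026) study stopping and margin rules in a noisy repair loop with two validity states. Cai et al. (2026, Theorem 5) show that reliably validating one improvement at remaining gap $\varepsilon$ can cost $\Omega(1/\varepsilon)$ evaluations. Their bound concerns a single decision with controlled error. Our minimax bound concerns entire runs, including those of gates that err deliberately.

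**Noisy search with fixed sample sizes.** Qian et al. (2018) prove exponential running times for specific evolutionary algorithms under noise, even with resampling. Cauwet (2014) shows that constantly many resamplings suffice for evolution strategies when the noise shrinks faster than the objective. Bernoulli noise at risk $R$ has size about $\sqrt R$, which is outside that regime.

**Bandits without recall and drift analysis.** Abandoning an arm after failures and keeping one that survives a long test is a classical strategy for infinite-armed bandits (Herschkorn, Peköz and Ross 1996; Berry et al. 1997). Our gates use this idea. In those works new arms are independent and identically distributed, whereas here the law of a candidate depends on the current memory. Our other tools are standard: scale functions of birth–death chains, drift arguments (Hajek 1982), and square-root confidence bounds (Hoeffding 1963; Okamoto 1959).

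## 3 Methodology

### 3.1 Problem Formulation: Gating with a Probe Cap

A memory is a finite sequence of reflections. An *environment* specifies an initial memory, a risk $R(m)\in[0,1]$ for every memory $m$, and a probe law on $[0,1]$ with mean $R(m)$. For each round $t$ and memory $m$, it also specifies the law of a candidate $m'$, formed by appending one reflection. Probes and proposals use fresh randomness.

Fix $c_1\in(0,1]$, $c_2\in(0,1)$ and $\beta\in[0,1]$. Put $q=1-c_2$ and $\lambda=\ln(1/q)$.

**Assumption 1 (Corrective Proposals).** In every round and at every memory of risk $x>0$, the risk $X'$ of the candidate satisfies

$$
\Pr[X'<x]\ge c_1x^\beta,\qquad \mathbb E[X'\mid X'<x]\le qx .
$$

These are Assumptions 5 and 6 of Chen et al., whose acceptance event is $\{X'<x\}$.

**Definition 1 ($K$-Probe Gate).** In round $t=0,1,\dots$, a *$K$-probe gate* reads the candidate. It takes at most $K$ probes of the candidate and at most $K$ probes of the current memory, called the *incumbent*. It then commits or rejects the candidate, and the memory not chosen is lost. The decision may depend on the whole observed history and on private randomness.

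Write $R_t$ for the risk after $t$ rounds. A gate is *safe* if, in every environment satisfying Assumption 1, the whole sequence $(R_t)$ is non-increasing with probability at least $1/2$. The confidence gate of Chen et al. is safe whenever its error budgets sum to at most $1/2$.

The minimax risk is

$$
r^*(T,K)=\inf_{K\text{-probe gates}}\ \sup_{\text{environments satisfying Assumption 1}}\mathbb E[R_T].
$$

The symbols $c$ and $C$ denote positive constants that depend only on $(c_1,c_2,\beta)$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. Until Sec. 3.4 we assume $\beta>0$ and set

$$
a=\frac{\beta}{2\lambda},\qquad \rho=\frac{\ln(eK)}K,\qquad v=\ln\frac1\rho,\qquad u(T)=\sqrt{v^2+\frac{\ln T}{a}} .
$$

Then $1/K\le\rho\le1$. The inequality $z\ge2\ln z$, applied at $z=\ln(eK)$, gives

$$
K\rho=\ln(eK)\le2(1+v).\tag{1}
$$

**Theorem 1 (Minimax Rate).** *Let $\beta\in(0,1]$, $c_1\in(0,1]$ and $c_2\in(0,1)$. For all integers $T,K\ge1$,*

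$$
r^*(T,K)\asymp T^{-1/\beta}+e^{-u(T)}.
$$

The two directions are Theorems 2 and 3 below.

**Corollary 1 (Probe Regimes).** *Under the same conditions, let $T\ge2$.*

1. *If $K\le\exp\big((\ln T)^{1/4}\big)$, then $r^*(T,K)\asymp r^*(T,1)\asymp\exp\big(-\sqrt{(2\lambda/\beta)\ln T}\big)$.*
2. *If $K^\beta\le T\le K^p$ for a fixed $p$, then $r^*(T,K)\asymp\rho$, with constants that also depend on $p$.*
3. *For $K=K(T)$, we have $r^*(T,K)=O(T^{-1/\beta})$ if and only if $K=\Omega(T^{1/\beta}\ln T)$.*

*Proof.* In the first case $v^2\le\sqrt{\ln T}$, so $u(T)=\sqrt{(\ln T)/a}+O(1)$ and the term $T^{-1/\beta}$ is dominated. In the second, $T^{-1/\beta}\le\rho$, and (1) gives $u(T)=v+O(1)$. In the third, squaring shows that $u(T)\ge\beta^{-1}\ln T-O(1)$ is equivalent to $v\ge\beta^{-1}\ln T-O(1)$. This says $\rho=O(T^{-1/\beta})$, which is the stated condition on $K$. ∎

### 3.2 Why Bounded Probes Are Slow: A Lower Bound for Every Gate

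**Keyed-ladder construction.** Each memory has a level $j\ge0$, risk $q^j$ and Bernoulli probes. The initial memory is empty and has level $0$. Choose integers $M_t\ge q^{-t}$ and a map $d$ on levels with $d(0)=0$ and $d(j)<j$ for $j\ge1$.

The reflection proposed in round $t$ is the pair $(t,W_t)$, where $W_t$ is uniform on $\{0,\dots,M_t-1\}$. An environment is indexed by a key $\xi=(\xi_t)_{t\ge0}$ with $\xi_t\in\{0,\dots,M_t-1\}$. Appending $(t,w)$ at level $j$ leads up to level $j+1$ if

$$
(w+\xi_t)\bmod M_t<c_1q^{\beta j}M_t,
$$

and leads to level $d(j)$ otherwise.

For every key, an upward proposal has probability $\lceil c_1q^{\beta j}M_t\rceil/M_t$, so Assumption 1 holds. The level $J_t$ after $t$ rounds is at most $t$. Hence, when $J_t=j$, this probability is at most

$$
\bar p_j:=c_1q^{\beta j}+q^j .
$$

In the proofs we draw the $\xi_t$ independently and uniformly. A lower bound on a probability or an expectation then also holds for some fixed key.

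Let $\mathcal F_t$ be generated by the gate's random seed, by $\xi_0,\dots,\xi_{t-1}$, and by all proposals and probes before round $t$. When $J_t=j\ge1$, let $P_t^+$ and $P_t^-$ be the conditional probabilities, given $\mathcal F_t$, of moving to $j+1$ and to $d(j)$.

**Lemma 1 (Bounded Selection Odds).** *Suppose that $J_t=j$, $q^{d(j)}\le1/2$ and $\bar p_j<1$. Every $K$-probe gate satisfies*

$$
P_t^+\le\omega_jP_t^-,\qquad \omega_j:=\frac{\bar p_j}{1-\bar p_j}\exp\big(2Kq^{d(j)}\big).
$$

*Proof.* Condition on $\mathcal F_t$, on $W_t$ and on the incumbent's $K$ probes. The residue $(W_t+\xi_t)\bmod M_t$ is still uniform. The gate commits exactly when the candidate's probe vector lies in some fixed subset of $\{0,1\}^K$.

Put $x=q^{d(j)}$. A vector with $k$ ones has probability at most $x^k$ for an upward candidate. It has probability at least $x^k(1-x)^K$ for a downward candidate. The acceptance probability of an upward candidate is therefore at most $(1-x)^{-K}\le e^{2Kx}$ times that of a downward one. Multiplying by the proposal odds proves the claim. ∎

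Waiting longer thus changes how often the gate moves, but it cannot raise the odds of an upward move above $\omega_j$.

**Theorem 2 (Lower Bounds under a Probe Cap).** *Let $\beta>0$ and $d(j)=\max\{j-1,0\}$. Every $K$-probe gate has the following properties on the keyed ladder.*

*(a) For every $T\ge1$, some key gives*

$$
\Pr\Big[\min_{t\le T}R_t\ge c\big(T^{-1/\beta}+e^{-u(T)}\big)\Big]\ge\tfrac12 .
$$

*(b) For almost every key, $\Pr[R_t\to0]=0$.*

*(c) If the gate is safe, some key gives $\Pr[\inf_tR_t\ge c\rho]\ge1/4$.*

*Proof.* Let $j_0$ be the least level with $q^{j_0}\le\rho$ and $q^{\beta j_0}\le1/4$. Then $v\le\lambda j_0\le v+C$. For $j>j_0$, Lemma 1 applies and

$$
\omega_j\le4q^{\beta j}\exp(2Kq^{j-1}).
$$

Define $\Pi_n=\prod_{j=j_0+1}^n\omega_j$, with $\Pi_{j_0}=1$. The contributions of the probes form a geometric series. With $y=\lambda n$, inequality (1) gives

$$
\ln\Pi_n\le n\ln4-\frac{\beta\lambda}2(n^2-j_0^2)+\frac{2K\rho}{c_2}
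\le-a(y^2-v^2)+C(1+y).\tag{2}
$$

Write $u=u(T)$ and take $n=\lceil(u+D)/\lambda\rceil$ for a constant $D$. Since $\ln T=a(u^2-v^2)$ and $y^2-u^2\ge Dy$, we have $\ln(T\Pi_n)\le-aDy+C(1+y)$. Also $y\ge D$. A sufficiently large $D$ therefore ensures

$$
n>j_0,\qquad T\Pi_n\le\tfrac14,\qquad q^n\ge ce^{-u(T)}.\tag{3}
$$

Define the scale function $S(j)=\sum_{i=j_0}^{j-1}1/\Pi_i$, which is zero for $j\le j_0$. At a level $j>j_0$, the conditional drift of $S(J_t)$ is

$$
\frac{P_t^+}{\Pi_j}-\frac{P_t^-}{\Pi_{j-1}}=\frac{P_t^+-\omega_jP_t^-}{\Pi_j}\le0 .
$$

At all other levels the drift is at most $1$.

*(a)* Let $\tau$ be the first time at level $n+1$. Then $\mathbb E[S(J_{T\wedge\tau})]\le T$ and $S(n+1)\ge1/\Pi_n$. By (3),

$$
\Pr[\tau\le T]\le T\Pi_n\le\tfrac14 .
$$

Next let $k$ be the least level with $q^{\beta k}\le1/(8T)$, so that $q^k\ge q(8T)^{-1/\beta}$. Passing level $k$ requires an upward proposal at that level. Within $T$ rounds this has probability at most $T\bar p_k\le1/4$. With probability at least $1/2$, the risk therefore stays at or above $\max\{q^n,q^k\}$ up to time $T$.

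*(b)* If $R_t\to0$, then $J_t>j_0$ from some time $t_0$ onwards, and $S(J_t)\to\infty$ by (2). For each fixed $t_0$, start $S(J_t)$ at $t_0$ and stop it when $J_t\le j_0$. This is a non-negative supermartingale, so it has a finite limit almost surely. A union over $t_0$ gives $\Pr[R_t\to0]=0$ under the random key, and hence for almost every key.

*(c)* Take $n$ from (3) with $T=1$, so that $\Pi_n\le1/4$ and $q^n\ge c\rho$. Summing Lemma 1 over the rounds spent at a level $j>j_0$ shows that the first exit from that level is upward with conditional probability at most $\omega_j$. The probability of reaching level $n+1$ with no downward move is thus at most $\Pi_n\le1/4$. A safe gate makes no downward move with probability at least $1/2$. With probability at least $1/4$, it therefore never reaches level $n+1$. ∎

**Remark 1 (Scope of the lower bound).** The harmful edits in Theorem 2 are mild: each one cancels exactly one improvement. The proof also applies to a gate that is told the exact risk of its incumbent and of all earlier candidates, since these are $\mathcal F_t$-measurable.

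For a fixed horizon, the time stamps can be removed. Replace $t$ by a uniform tag from a large finite set, use one key entry per tag, and use the single modulus $\lceil q^{-T}\rceil$. Conditional on distinct tags, the proof of (a) is unchanged. Theorem 1 therefore also holds for time-homogeneous proposers.

### 3.3 CAH: Committing First and Auditing Afterwards

The matching gate has three components. A margin rule reaches risk $O(\rho)$. Unexamined commits occasionally go further. Audits of the incumbent detect when they have done so.

Let $\hat x$ be the average of $n$ independent $[0,1]$-valued variables with mean $x$. Hoeffding (1963, Theorem 1) bounds $\Pr[\hat x\ge y]$ for $y\ge x$, and $\Pr[\hat x\le y]$ for $y\le x$, by $e^{-n\,\mathrm{kl}(y,x)}$. Here $\mathrm{kl}$ is the binary relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$. Hence

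$$
\Pr\big[|\sqrt{\hat x}-\sqrt x|\ge s\big]\le2e^{-ns^2}.\tag{4}
$$

**Definition 2 (Margin Rule).** Let $\hat x$ and $\hat x'$ be the averages of $K$ probes of the incumbent and of the candidate. With $s=\sqrt{3\rho}$, commit if and only if $\sqrt{\hat x'}+2s\le\sqrt{\hat x}$.

**Lemma 2 (Descent to the Probe Resolution).** *From any starting memory and round, $t\ge1$ rounds of the margin rule give expected risk at most $C(\rho+t^{-1/\beta})$. In particular, there is a constant $A\ge1$ such that the expected risk is at most $A\rho$ for all $t\ge K$. Each round increases the risk with probability at most $1/(5K^3)$.*

*Proof.* Let $x$ and $X'$ be the two true risks. By (4), both square-root estimates have error less than $s$, except with probability at most

$$
\delta=4(eK)^{-3}\le\frac1{5K^3}\le\rho^{1+\beta}.
$$

Suppose that both errors are less than $s$. A commit then implies $X'<x$. A rejected improvement satisfies $\sqrt x-\sqrt{X'}<4s$, and so $x-X'\le8s\sqrt x$. The next risk is thus at most $x$. It is also at most the non-negative quantity

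$$
x-(x-X'-8s\sqrt x)\,\mathbf 1\{X'<x\}.
$$

Put $\kappa=c_1c_2/2$ and $x_*=(16s/c_2)^2=O(\rho)$. For $x\ge x_*$, Assumption 1 bounds the expected next risk by $x-\kappa x^{1+\beta}+\delta$. For $x<x_*$, it is at most $x+\delta$. With $z=C\rho$ and $C$ large, both bounds are at most

$$
f(x):=x-\kappa\big(x^{1+\beta}-z^{1+\beta}\big).
$$

If $z\ge1$, the risk bound is trivial. Otherwise, $f$ is concave and non-decreasing on $[0,1]$, and $f(z)=z$. By Jensen's inequality, the expected risks satisfy $r_{t+1}\le f(r_t)$.

Set $g_t=(r_t-z)_+$. Since $r^{1+\beta}-z^{1+\beta}\ge(r-z)^{1+\beta}$ for $r\ge z$, we get $g_{t+1}\le g_t-\kappa g_t^{1+\beta}$. While $g_t$ remains positive, $g_t^{-\beta}$ grows by at least $\kappa\beta$ per round. Hence $g_t\le(\kappa\beta t)^{-1/\beta}$. The claim for $t\ge K$ follows from $K^{-1/\beta}\le\rho$. ∎

Running the margin rule for $K$ rounds and then rejecting everything is a safe gate with expected risk $O(\rho)$. The floor in Theorem 2(c) is therefore tight.

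To go below the floor, we analyse a *blind commit*, which accepts a candidate without looking at it. Let $h:(0,1]\to[0,\infty)$ be convex, differentiable and non-increasing. For $\varepsilon\in(0,1]$, let $h_\varepsilon$ agree with $h$ on $[q\varepsilon,1]$ and with the tangent to $h$ at $q\varepsilon$ on $[0,q\varepsilon]$. Then $h_\varepsilon$ is convex and non-increasing, and

$$
0\le h_\varepsilon\le H_\varepsilon:=h(q\varepsilon)+q\varepsilon\,|h'(q\varepsilon)|.
$$

**Lemma 3 (Blind-Commit Drift).** *For any $\beta\in[0,1]$, a blind commit from risk $x>\varepsilon$ satisfies $\mathbb E[h_\varepsilon(X')]\ge c_1x^\beta h(qx)$.*

*Proof.* Drop the non-negative contribution of $\{X'\ge x\}$. Conditional on $\{X'<x\}$, Jensen's inequality and monotonicity give a mean of at least $h_\varepsilon(qx)=h(qx)$. ∎

A *move* tosses a fair coin. On heads it makes one blind commit, and on tails it runs the margin rule for $K$ rounds. Moves may be separated by stretches of rejections.

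**Lemma 4 (Hitting Time below the Resolution).** *Let $\varepsilon=e^{-y}\le\rho$. From any starting memory and round, the number $\sigma$ of moves until the risk is at most $\varepsilon$ satisfies*

$$
\mathbb E[\sigma]\le\exp\big(a(y^2-v^2)+C(1+y)\big).
$$

*Proof.* Set

$$
\phi(w)=aw^2+\frac{\ln(2/c_1)}{\lambda}\,w,\qquad h(x)=e^{\phi(\ln(1/x))}.
$$

This $h$ is convex and decreasing. Since $\phi(w+\lambda)-\phi(w)\ge\beta w+\ln(2/c_1)$, we have $c_1x^\beta h(qx)\ge2h(x)$.

Let $X_i$ be the risk after $i$ moves, and put $\bar x=\min\{1,A\rho\}\ge\varepsilon$. Apply Lemma 3 on heads. On tails, apply Lemma 2 and Jensen's inequality. Whenever $X_i>\varepsilon$, this gives

$$
\mathbb E[h_\varepsilon(X_{i+1})\mid\text{past}]\ge h_\varepsilon(X_i)+\tfrac12h(\bar x).
$$

Summing up to $\sigma\wedge n$ and letting $n\to\infty$ yields $\mathbb E[\sigma]\le2H_\varepsilon/h(\bar x)$. Finally,

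$$
H_\varepsilon=e^{\phi(y+\lambda)}\big(1+\phi'(y+\lambda)\big)\le e^{ay^2+C(1+y)},
\qquad
h(\bar x)\ge e^{a(v-\ln A)_+^2}\ge e^{av^2-Cv}.
$$

The claim follows because $v\le y$. ∎

Algorithm 1 turns this bound into a guarantee at every horizon. It tries ambitious targets first and gives target $\varepsilon$ an $\varepsilon$ fraction of the time. It also launches each search at a random round, so that a given horizon is unlikely to fall inside a search.

> **Algorithm 1: Commit–Audit–Hold** (input: $K$)
>
> Let $N_0$ be the least power of two that is at least $4K^2$. For $N=N_0,2N_0,4N_0,\dots$, draw independent launch times $L_N$ uniformly from $\{N,\dots,3N/2-1\}$. Use the margin rule before the first launch. At each time $L_N$, start the following search.
>
> 1. For $\varepsilon=1/N,\,2/N,\,4/N,\dots$, as long as $\varepsilon\le\rho/4$, run a *stage* of $\varepsilon N$ rounds. A stage repeats the two steps below and abandons any step that is unfinished when its time ends.
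>    - **Audit.** Reject all candidates for $\lceil2\ln N/\varepsilon\rceil$ rounds, probing the incumbent once per round. The audit *passes* if the average is at most $4\varepsilon$. In that case, end the search and hold this memory until the next launch.
>    - **Move.** If the audit does not pass, make one move.
> 2. If no audit passes, use the margin rule until the next launch.

A search lasts fewer than $\rho N/2\le N/2$ rounds, so searches do not overlap.

**Theorem 3 (Anytime Optimality of CAH).** *For every $\beta\in(0,1]$, every environment satisfying Assumption 1 and all $T,K\ge1$, CAH satisfies*

$$
\mathbb E[R_T]\le C\big(T^{-1/\beta}+e^{-u(T)}\big).
$$

*Proof.* Call an audit *accurate* if its square-root error is less than $\sqrt\varepsilon$. An accurate audit passes when the risk is at most $\varepsilon$, and it passes only when the risk is at most $9\varepsilon$. By (4) and a union bound, all completed audits of search $N$ are accurate except with probability $1/N$.

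We claim that there are deterministic numbers $\eta_N\in[1/N,\,Ce^{-u(N)}]$ such that, conditional on all launch times,

$$
\mathbb E[R_t]\le C\eta_N\qquad\text{whenever}\qquad L_N+2\eta_NN\le t\le L_{2N}.\tag{5}
$$

Write $u=u(N)$, and let $D\ge3$ be a constant chosen below.

*Case 1: $u\le v+D$.* Take $\eta_N=\rho$. At the times in (5), the search has been over for at least $\rho N\ge K$ rounds. If it ended with an accurate passing audit, the risk is at most $9\rho/4$. If no audit passed, Lemma 2 applies. Hence $\mathbb E[R_t]\le9\rho/4+A\rho+1/N$.

*Case 2: $u>v+D$.* Let $\eta=\eta_N$ be the power of two in $(e^{D-u}/8,\,e^{D-u}/4]$, and put $y=\ln(1/\eta)$. Then $\eta\le\rho/4$ and $y\le u-(D-3)$.

Imagine that a stage with target $\eta$ continues indefinitely and ignores its audit results. Let $B$ be twice the bound of Lemma 4, rounded up, and let $k=\log_2(1/\eta)$. Apply Markov's inequality to $k$ successive blocks of $B$ moves. Except with probability $2^{-k}=\eta$, one of the first $Bk+1$ audited memories has risk at most $\eta$.

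These audits and moves take at most

$$
Q=(Bk+1)\big(\lceil2\ln N/\eta\rceil+K\big)
$$

rounds. Using $\ln N=a(u^2-v^2)$, inequality (1) and $v\le y\le u$, we obtain

$$
\ln\frac{Q}{\eta N}\le-a(u^2-y^2)+C(1+u)\le-a(D-3)u+C(1+u),
$$

where $C$ does not depend on $D$. Since $u>D$, a large enough constant $D$ makes the right side negative. Thus $1\le Q\le\eta N$. So $\eta$ is one of the targets of the search, and its stage is long enough.

Except with probability $\eta+1/N$, the actual search therefore ends in that stage or earlier, with a memory of risk at most $9\eta$. These stages take fewer than $2\eta N$ rounds in total. This proves (5).

Now fix $T$. If $T\le L_{N_0}$, only the margin rule has been used. In this case $T\le12K^2$, so (1) gives $u(T)\le v+C$. Lemma 2 then gives the required bound, conditional on the launch times.

Otherwise $L_N<T\le L_{2N}$ for some $N\in(T/3,T)$. That interval contains at most two powers of two, and each satisfies $u(N)\ge u(T)-C$. For each of them,

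$$
\Pr[L_N<T<L_N+2\eta_NN]\le4\eta_N .
$$

Bound the risk by $1$ on these events, and use (5) outside them. The total contribution is at most $Ce^{-u(T)}$. ∎

**Remark 2 (One probe).** For $K=1$ the margin rule never commits, so CAH has no need to probe any candidate. It uses at most one probe of the incumbent per round and still has $\mathbb E[R_T]\to0$. By Corollary 1, its worst-case risk is within a constant factor of that of the best gate with $\exp((\ln T)^{1/4})$ probes per candidate.

### 3.4 The Geometric Regime under a Probe Cap

For $\beta=0$, exact evaluation gives the rate $(1-c_1c_2)^T$. If $c_1=1$, committing everything already achieves this rate. We treat $c_1<1$. In this subsection, constants may also depend on $K$.

**Theorem 4 (Polynomial Exponent).** *Let $\beta=0$ and $c_1,c_2\in(0,1)$, fix $K$, and put $\theta=\lambda/\ln(1/c_1)$. For $T\ge2$ and $\theta\ne1$,*

$$
r^*(T,K)\asymp T^{-\min\{1,\theta\}}.
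$$

*For $\theta=1$, we have $c/T\le r^*(T,K)\le C(\ln T)/T$.*

*Proof.* Put $\alpha=1/\theta$, so that $c_1=q^\alpha$.

*The lower bound $T^{-\theta}$.* Use the keyed ladder with $d(j)=\lfloor j/2\rfloor$. For large $j$, Lemma 1 applies, and

$$
\pi_j:=\frac{\omega_j}{1+\omega_j}\le\bar p_j\exp\big(2Kq^{d(j)}\big)=c_1\big(1+O(q^{j/2})\big).
$$

Let $S(j)=c_1^{-j}\big(1+\frac1{j+1}\big)$, which is increasing for large $j$. At such levels, the drift of $S(J_t)$ is at most $P_t^-(1+\omega_j)$ times

$$
\pi_jS(j+1)+(1-\pi_j)S(d(j))-S(j)
\le c_1^{-j}\Big(O(q^{j/2})+2c_1^{j/2}-\frac1{(j+1)(j+2)}\Big).
$$

This is negative for all large $j$. At the finitely many other levels, the drift is at most $C$. Hence $\mathbb E[R_T^{-\alpha}]\le\mathbb E[S(J_T)]\le CT$, and Jensen's inequality gives $\mathbb E[R_T]\ge cT^{-\theta}$.

*The lower bound $1/T$.* Take $d\equiv0$ and $M_t\ge2/(1-c_1)$, and multiply all risks by $x_0=(1-c_1)/(8KT)$. Assumption 1 still holds because $\beta=0$. Each candidate resets the level to $0$ with probability at least $(1-c_1)/2$, independently of the text.

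Simulate the gate with every probe equal to zero. Its decisions are then independent of which candidates reset. It therefore finishes at level $0$ with probability at least $(1-c_1)/2$. The real run differs from the simulation with probability at most $2KTx_0=(1-c_1)/4$. Thus $\mathbb E[R_T]\ge x_0(1-c_1)/4$.

*The upper bound.* Convert each probe $Z$ into a Bernoulli variable with parameter $Z$. Fix an integer $\ell\ge2$ and probe the incumbent once per round. On a one, make a blind commit. After $\ell$ consecutive zeros from one memory, *lock* that memory permanently. A memory of risk $x$ is tested for at most $\min\{\ell,1/x\}$ rounds in expectation, and it is locked with probability $(1-x)^\ell$.

Let $X_0,X_1,\dots$ be the risks of successive incumbents. For the analysis, continue this sequence by blind commits after a lock. Let $\sigma$ be the first index with $X_\sigma\le1/\ell$. If $w(x):=c_1h(qx)-h(x)\ge0$, then Lemma 3 and telescoping give

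$$
\mathbb E\sum_{i<\sigma}w(X_i)\le H_{1/\ell}.\tag{6}
$$

We apply (6) twice. First take

$$
h(x)=\frac{x^{-\alpha}-x^{-1}}{1-c_1/q}\quad(\alpha\ne1),\qquad h(x)=\frac{\ln(1/x)}{\lambda x}\quad(\alpha=1).
$$

These functions are non-negative, convex and non-increasing on $(0,1]$, and they give $w(x)=1/x$. The expected testing time up to and including index $\sigma$ is thus at most $Cg(\ell)$. Here $g(\ell)=\ell^{\max\{1,\alpha\}}$ for $\alpha\ne1$, and $g(\ell)=\ell\ln\ell$ for $\alpha=1$.

Next take $h(x)=x^{-\alpha-1}$, so that $w(x)=(1/q-1)x^{-\alpha-1}$. Since $x(1-x)^\ell\le C\ell^{-\alpha-2}x^{-\alpha-1}$, inequality (6) gives

$$
\mathbb E\sum_{i<\sigma}X_i(1-X_i)^\ell\le C/\ell .
$$

This bounds the contribution to the locked risk from indices before $\sigma$. Index $\sigma$ contributes at most $1/\ell$.

If the rule reaches index $\sigma$, it locks there with probability at least $(1-1/\ell)^\ell\ge1/4$. Otherwise we repeat the argument from the next incumbent. The expected number of such attempts is at most four. From any start, the expected time to lock is therefore at most $C_0g(\ell)$ for a constant $C_0$, and the expected locked risk is at most $C/\ell$.

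Given $T$, run phases $i=1,2,\dots$ of lengths $\lfloor T2^{-i}\rfloor$ until a lock occurs. In phase $i$, use the largest $\ell_i\ge2$ with $4C_0g(\ell_i)\le\lfloor T2^{-i}\rfloor$. Stop after the last phase $I$ for which such an integer exists, with $I=0$ if there is none.

By Markov's inequality, each phase fails to lock with conditional probability at most $1/4$. Let $\psi(T)$ be the claimed upper rate. Then $1/\ell_i\le C2^i\psi(T)$ and $2^{-I}\le C/T$. Therefore

$$
\mathbb E[R_T]\le\sum_{i=1}^I4^{-(i-1)}\frac{C}{\ell_i}+4^{-I}\le C\psi(T).\qquad∎
$$

## 4 Conclusion

A cap on probes changes both convergence regimes of SRMA. The table compares worst-case guarantees for $c_1,c_2\in(0,1)$.

| Regime | Exact evaluation (Chen et al. 2026) | Best gate with fixed $K$ |
|---|---|---|
| $\beta=0$, expected risk | $(1-c_1c_2)^T$ | $\Theta(T^{-\min\{1,\theta\}})$ for $\theta\ne1$ |
| $\beta>0$, expected risk | $\Theta(T^{-1/\beta})$ | $\Theta\big(\exp(-\sqrt{(2\lambda/\beta)\ln T})\big)$ |
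| $\beta>0$, safe gates | no floor | floor $\Theta(\ln(eK)/K)$ |
| $\beta>0$, almost-sure convergence | guaranteed | cannot be guaranteed |

For $\beta>0$, the need for unboundedly many probes thus holds for almost-sure convergence and fails for convergence in mean. At the values fitted by Chen et al., $\beta=0.52$ and $c_2=0.38$, the guarantee of about $T^{-1.92}$ becomes about $\exp(-1.36\sqrt{\ln T})$ for any fixed $K$.

The sub-polynomial rate comes from the cap per candidate. A probe budget of the same order, spent on $\sqrt T$ candidates with $\sqrt T$ probes each, gives risk $O(\ln T/\sqrt T)$ by Theorem 1.

**Limitations.** The lower bounds are worst-case statements under Assumption 1 and do not predict performance on a particular benchmark. They use reflections whose text does not reveal their quality, and they do not cover agents that can restore or retest discarded memories. All results concern verifier risk. CAH makes harmful commits by design, and its constants are not optimised. For $\beta=0$ we have not determined the dependence on $K$, and a factor of $\ln T$ remains open at $\theta=1$.
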